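\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}
\def\KL{\mathrm{KL}}
\def\cQ{\mathcal Q}
\def\one{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Sharp regret bounds for response-adaptive multi-arm trials with a non-transitive net benefit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When treatments are compared through prioritized endpoints, their net benefits can form cycles and no arm need be best. The cost of a trial to its $n$ participants can still be measured by its regret, the largest expected total net benefit that a single treatment holds over them. The smallest attainable regret is determined here, with its exact constant, for any number of arms, immediate responses with unrestricted distributions, and any comparison rule built from finitely many thresholds. Call an arm essential if it enters some unbeaten mixture of arms. Consider designs whose regret is subpolynomial in every configuration, and which abandon an essential arm with a probability that tends to zero and is at most $n^{-a+o(1)}$, where $0\leq a\leq1$. Their regret is at least $\{C_a+o(1)\}\log n$, with $C_a$ the value of an explicit convex program. For each $a$, one design that knows $n$ attains this bound in every configuration whose essential arms are all beaten by some response distribution; ties and cycles are allowed. When the unbeaten mixture is also unique, $C_1$ has the Lai--Robbins form, but $C_0$ can be smaller by an arbitrarily large factor. The same design has the local power of equal allocation and, when the unbeaten mixture is unique, asymptotically normal allocation proportions. The regret limits are pointwise in the configuration.
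\end{abstract}

\section{Introduction}
\label{sec:intro}

A response-adaptive design is adopted in order to treat the participants of a trial better. Its asymptotic theory, however, usually takes a target allocation as given and asks how closely that target can be followed. The efficient randomized-adaptive design of Hu, Zhang and He (2009) follows a smooth target with the least variance permitted by the bound of Hu, Rosenberger and Zhang (2006). It has been carried to several arms (Alkhnefr et al., 2025; Yagouti et al., 2026; Zhang, 2026) and to nonparametric targets (Baldi Antognini et al., 2026). Mukherjee (2026) lets the target depend on the net benefits of generalized pairwise comparisons (Buyse, 2010), so that a whole hierarchy of endpoints steers the allocation, and asks whether some other functional of the response distributions could do better. That question is posed there for the variance of the allocation. Here it is asked for the patients: on the scale of the net benefit itself, how well can a design treat its participants?

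For one numerical response the answer is classical. Each inferior arm must be tried until the possibility that it beats the best arm has been excluded at level $1/n$, and this fixes the coefficient of $\log n$ in the regret (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). The net benefit does not rank the arms, because it fails to be transitive even for a single ordinal endpoint (Brown and Hettmansperger, 2002). What always exists is a mixture of arms that no arm beats. It is known as a maximal lottery in social choice (Fishburn, 1984) and as a von Neumann winner in the study of duelling bandits (Dud\'ik et al., 2015).

The closest earlier result is that of Xu et al.\ (2019). For ordinal responses with finitely many levels, and assuming that one arm beats all others, they prove an upper bound of the Lai--Robbins form. In duelling bandits, where only the results of comparisons are seen, Komiyama et al.\ (2015) find the exact constant under the same assumption. Without that assumption, the bounds of Balsubramani et al.\ (2016) and Ito et al.\ (2025) contain a term of order $n^{1/2}$ when the winner is a proper mixture. No exact constant for regret against the unbeaten mixture appears to be known once cycles are admitted.

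The difficulty is that there are now two different errors. A design may use an arm that belongs to no unbeaten mixture, or it may abandon an arm that belongs to one. With a numerical response, and apart from ties, these errors occur together. With cycles they separate. The first can never be made good. The second can, because the trials in which it does not occur can estimate its probability and tilt their own allocations to offset it.

The paper makes three contributions. First, for designs that have subpolynomial regret and abandon an essential arm with vanishing probability at most $n^{-a+o(1)}$, the regret is bounded below by $\{C_a+o(1)\}\log n$. Secondly, a design is constructed that attains this constant whenever some response distribution beats all the essential arms. It needs no parametric model, no winning arm and no uniqueness of the unbeaten mixture. The Lai--Robbins form turns out to be only the end $a=1$ of this frontier, and the other end can be lower by an unbounded factor, even in the setting of Xu et al.\ (2019). Thirdly, the design keeps the local power of equal allocation, and when the unbeaten mixture is unique it follows that mixture with the covariance associated with efficient designs. Section~\ref{sec:framework} gives the framework and the design, Section~\ref{sec:asymptotics} the results and an example, and Section~\ref{sec:discussion} their limitations. Proofs are in the Appendix.

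\section{Framework}
\label{sec:framework}

\subsection{Arms, responses and comparison rules}

A planned number $n$ of patients are assigned in turn to one of $K\geq2$ arms, and each response is seen before the next assignment. A response $\xi$ comprises all recorded endpoints, including any censoring indicators, and lies in a standard Borel space. Given the past, a patient assigned to arm $k$ has response law $P_k$. The configuration $P=(P_1,\ldots,P_K)$ is unknown and unrestricted. A design specifies a randomized assignment rule for each $n$, and $N_n=(N_{n,1},\ldots,N_{n,K})^\T$ denotes the final numbers on the arms.

Two responses are compared by a known antisymmetric kernel $h$ with values in $[-1,1]$. It is assumed throughout that
\begin{equation}
\label{eq:kernel}
h(\xi,\xi')=F\big[\sign\{f_1(\xi)-g_1(\xi')\},\ldots,\sign\{f_L(\xi)-g_L(\xi')\}\big]
\end{equation}
for some function $F$ and finitely many measurable real functions $f_l,g_l$. This covers every finite hierarchy of binary, ordinal, continuous and Gehan-scored censored endpoints, with or without thresholds of clinical relevance. It also covers every kernel on a finite response space. For finite measures put $h(\mu,\nu)=\iint h\,d\mu\,d\nu$, a response being identified with its point mass. The net benefits form the antisymmetric matrix $\Delta=\Delta(P)$ with entries $\Delta_{jk}=h(P_j,P_k)$. For a vector $x$, write $P_x=\sum_kx_kP_k$ and $x(U)=\sum_{k\in U}x_k$.

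\subsection{Regret and maximal allocations}
\label{subsec:regret}

The response of a participant chosen at random has law $P_{E(N_n)/n}$. Multiplying by $n$ the largest net benefit that a fixed treatment holds over this participant gives the \emph{regret},
\[
R_n(P)=\max_k\sum_{j=1}^K\Delta_{kj}E_P(N_{n,j}).
\]
For binary responses this is the expected number of failures in excess of those on the best arm.

A probability vector $x$ is \emph{maximal} if $\Delta x\leq0$ componentwise. Let $X(P)$ be the set of maximal vectors. The union $S=S(P)$ of their supports is the set of \emph{essential} arms (Dutta and Laslier, 1999). By a theorem of Tucker (1956), every antisymmetric matrix admits a maximal $x^\circ$ with $\kappa=\min_k\{x^\circ_k-(\Delta x^\circ)_k\}>0$; fix one. For $x,x'\in X(P)$, the numbers $x^\T\Delta x'$ and $x'^\T\Delta x$ are non-positive and opposite, so both vanish. It follows that
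\begin{equation}
\label{eq:ess}
k\in S(P)\quad\text{if and only if}\quad(\Delta x)_k=0\text{ for every }x\in X(P).
\end{equation}
Thus $x^\circ_k\geq\kappa$ for $k\in S$, and $\gamma_j=-(\Delta x^\circ)_j\geq\kappa$ for $j\notin S$. Moreover
\begin{equation}
\label{eq:gap}
x^{\circ\T}\Delta v=\sum_{j\notin S}\gamma_jv_j\quad(v\in\mathbb R^K),\qquad R_n(P)\geq\kappa\sum_{j\notin S}E_P(N_{n,j}).
\end{equation}

The two errors described in \S\ref{sec:intro} correspond to two families of configurations that the essential arms cannot distinguish from $P$:
\begin{align*}
\cQ_1(P)&=\{Q:\ Q_k=P_k\text{ for }k\in S,\ \ S\not\subseteq S(Q)\},\\
\cQ_2(P)&=\{Q:\ Q_k=P_k\text{ for }k\in S,\ \ S(Q)\not\subseteq S\}.
\end{align*}
Let $I(v,Q)=\sum_{j\notin S}v_j\KL(P_j,Q_j)$, where $\KL$ is the Kullback--Leibler divergence. For $0\leq a\leq1$, call $v\in\mathbb R^K$ \emph{$a$-feasible} if $v_j>0$ for $j\notin S$ and
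\[
I(v,Q)\geq1\quad\{Q\in\cQ_1(P)\},\qquad I(v,Q)\geq a\quad\{Q\in\cQ_2(P)\}.
\]
Define
\begin{equation}
\label{eq:C}
C_a(P)=\inf\Big\{\max_{k\in S}(\Delta v)_k:\ v\text{ is $a$-feasible}\Big\}.
\end{equation}
For $j\notin S$, $v_j\log n$ is a number of patients. The coordinates in $S$, which may have either sign, adjust the mixture of essential arms.

By \eqref{eq:gap}, $C_a(P)\geq0$. If $Q$ agrees with $P$ on $S$ and $h(Q_j,P_{x^\circ})<0$ for every $j\notin S$, then $x^\circ\in X(Q)$, and \eqref{eq:ess} gives $S(Q)=S$. Hence
\begin{equation}
\label{eq:alt}
Q\in\cQ_1(P)\cup\cQ_2(P)\quad\text{implies}\quad h(Q_j,P_{x^\circ})\geq0\text{ for some }j\notin S.
\end{equation}
For that $j$, Pinsker's inequality gives $\KL(P_j,Q_j)\geq\kappa^2/2$, so $C_a(P)$ is finite.

\subsection{The compensated design}
\label{subsec:design}

Fix $a\in[0,1]$ and put
\[
\ell=\log n,\quad\delta=1/\log\ell,\quad\varepsilon=\delta^4,\quad r=\lceil\delta^{-6}\rceil,\quad m=\lceil\ell^{1/2}\rceil,\quad M=\lceil\ell^2\rceil.
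\]
The design is defined for $n$ above a threshold that does not depend on $P$; below it any design may be used. Patients within a batch are assigned in random order, and ties in optimizations are broken lexicographically. Net benefits are always estimated by two-sample $U$-statistics. The Euclidean and operator norms are written $\|\cdot\|$.

The first two stages follow the pattern of guessing, verifying and falling back used for structured bandits by Lattimore and Szepesv\'ari (2017) and Dong and Ma (2023). They read a $K\times(r+m+M)$ array $Z$ whose $k$th row holds responses to arm $k$. A patient is enrolled only when an entry is needed.

\medskip\noindent\emph{Stage 1 (nomination).}
For each $l$, the values of $f_l$ on the first $r$ columns divide the real line into points and open intervals. Let $\Pi$ be the partition of the response space generated by these $L$ divisions, and let $\mu^\Pi$ be the vector of cell probabilities of a law $\mu$. The next $m$ columns, the \emph{pilot}, give cell frequencies $\hat p_k$ and an estimate $\hat\Delta$.

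Consider the pairs $(T,x)$ in which $x$ is a probability vector with support $T$ and $|(\hat\Delta x)_k|\leq\varepsilon$ for $k\in T$. The \emph{margin} of a pair is the least of the numbers $x_k$ $(k\in T)$ and $-(\hat\Delta x)_j$ $(j\notin T)$. Among pairs of margin at least $\delta$, nominate one of greatest margin, $(T,\hat x)$. If there is none, nominate all the arms with equal weights.

\medskip\noindent\emph{Stage 2 (verification).}
Let $\cQ_{1,n}$ consist of all configurations $Q$ for which $\{\Delta(Q)x\}_k\leq-\delta$ for some $x\in X(Q)$ and $k\in T$. Let $\cQ_{2,n}$ consist of those for which $x(T^c)\geq\delta$ for some $x\in X(Q)$. With $p$ ranging over probability vectors on $\Pi$, put
\[
d_k(Q)=\min\{\KL(p,Q_k^\Pi):\|p-\hat p_k\|_1\leq2\varepsilon\}.
\]
Choose $\hat v$ to minimize $\max_{k\in T}(\hat\Delta v)_k$ subject to
\begin{equation}
\label{eq:emp}
\ell\sum_{k\in T}d_k(Q)+\sum_{j\notin T}v_jd_j(Q)\geq
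\begin{cases}1,&Q\in\cQ_{1,n},\\ a,&Q\in\cQ_{2,n}.\end{cases}
\end{equation}
The candidates are the vectors $v\in\ell^{-1}\mathbb Z^K$ with $\one^\T v=0$, $\max_k|v_k|\leq1/\delta$ and $v_j>0$ for $j\notin T$. When $T$ contains every arm, the only candidate is $v=0$.

If some candidate satisfies \eqref{eq:emp}, read $M$ further entries in each row $k\in T$ and $m+\ell\hat v_j$ in each row $j\notin T$. \emph{Accept} $T$ if, in every row $k$, the new cell frequencies are within $2\varepsilon$ of $\hat p_k$ in the norm $\|\cdot\|_1$. The set of retained arms is then $A=T$. In every other case \emph{fall back}: estimate $\Delta$ from $M$ fresh patients per arm, let $(A,\hat x)$ be the pair nominated by this estimate, and put $\hat v=0$.

\medskip\noindent\emph{Stage 3 (refinement).}
Here vectors and matrices are indexed by $A$; vectors are extended by zeros when needed. Obtain $\hat\Delta_0,\ldots,\hat\Delta_3$ from four fresh batches of $\lceil n^{3/4}\rceil$ patients per arm of $A$. Let $x^0$ be the point nearest to $\hat x$ in
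\[
\mathcal X=\{x:\ \one^\T x=1,\ \min_{k\in A}x_k\geq\delta,\ \|\hat\Delta_0x\|\leq n^{-1/3}\}.
\]
Let $H=I-\one\one^\T/|A|$. Set to zero the singular values of $\hat\Delta_0H$ that are below $\delta$, and let $\hat B$ be the Moore--Penrose inverse of the result. If $\mathcal X$ is empty, take instead $x^0=\hat x$ and $\hat B=0$. Obtain $\hat\Delta_4$ from a \emph{main batch} of $\lfloor(1-\delta)nx^0_k\rfloor$ fresh patients on each arm $k\in A$, and put
\begin{equation}
\label{eq:newton}
x^i=x^{i-1}-\hat B\hat\Delta_ix^{i-1}\qquad(i=1,\ldots,4).
\end{equation}

\medskip\noindent\emph{Stage 4 (compensation).}
The \emph{plan} of $(Z,A,\hat x)$ is $y=x^4+V$, where $V$ is defined by recursion on $|A|$. A \emph{replicate} is formed from $Z$ by replacing the rows in $A$ with fresh responses and keeping the other rows. It is \emph{short} if Stages 1 and 2, applied to it, nominate and accept a proper subset of $A$. Stage 2 is run on a replicate only when it nominates such a subset, and a replicate never falls back.

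Draw independent replicates until $M$ of them are not short. If $2M$ draws do not suffice, stop and put $V=0$. Otherwise compute the plan $y'$ of each short replicate, by applying Stages 3 and 4 to its own array and nominated pair, with a batch of $\lceil n^{3/4}\rceil$ per arm in place of the main batch. Put
\begin{equation}
\label{eq:V}
V=M^{-1}\sum_{\text{short replicates}}(x^3-y')
\end{equation}
if this vector has norm at most $\delta^3$, and $V=0$ otherwise.

\medskip\noindent\emph{Stage 5 (completion).}
Arms outside $A$ receive no more patients. Put $u_j=N_{n,j}-\ell\hat v_j$ for $j\notin A$, put $u_k=0$ for $k\in A$, and let
\begin{equation}
\label{eq:target}
N^*=(n-\one^\T u)\,y+\ell\hat v+u.
\end{equation}
The entries of $N^*$ sum to $n$ and equal $N_{n,j}$ outside $A$. Round each entry up or down at random, preserving the total and the expectations, for example by systematic sampling. Assign the remaining patients so as to reach the rounded counts. If that is impossible, assign them to the first arm of $A$.

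\medskip
Apart from the main batch, Stages 1--4 use $O(M^Kn^{3/4})\leq n^{4/5}$ patients, so the trial never exceeds its size. Each arm outside $A$ receives at most $r+m+2M$ patients. The event that a candidate violates \eqref{eq:emp} is the projection of a Borel set, so the rule is universally measurable.

\section{Asymptotic properties}
\label{sec:asymptotics}

\subsection{Conditions}

Say that arm $k$ is \emph{abandoned} if $N_{n,k}<n/\log n$. The first two conditions define the class of competing designs.

\begin{condition}
\label{cond:good}
For every configuration $P$ and every $\beta>0$, $R_n(P)=o(n^\beta)$.
\end{condition}

\begin{condition}[with exponent $a$]
\label{cond:keep}
For every configuration $P$, the probability that some arm in $S(P)$ is abandoned tends to zero and is $o(n^{\beta-a})$ for every $\beta>0$.
\end{condition}

The third concerns the true configuration.

\begin{condition}
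\label{cond:improve}
There is a response law $G$ with $h(G,P_k)>0$ for every $k\in S(P)$.
\end{condition}

Condition~\ref{cond:good} is the requirement of Lai and Robbins (1985). With $a=0$, Condition~\ref{cond:keep} asks only that essential arms be kept with probability tending to one. Condition~\ref{cond:improve} says that the essential treatments are not perfect. It holds if there is an ideal response that never loses and that wins with positive probability against each arm. The design does not need to know $G$.

\subsection{Main results}

\begin{theorem}
\label{thm:lower}
Let $0\leq a\leq1$. If a design satisfies Condition~\ref{cond:good}, and Condition~\ref{cond:keep} with exponent $a$, then for every $P$,
\[
\liminf_{n\to\infty}R_n(P)/\log n\geq C_a(P).
\]
If $S(P)$ is a single arm, the bound $C_0(P)$ holds under Condition~\ref{cond:good} alone.
\end{theorem}

\begin{theorem}
\label{thm:upper}
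Let $0\leq a\leq1$. The compensated design satisfies Condition~\ref{cond:good}, and Condition~\ref{cond:keep} with exponent $a$. For every $P$, the distance from $N_n/n$ to $X(P)$ tends to zero in probability. For every $P$ satisfying Condition~\ref{cond:improve},
\[
\lim_{n\to\infty}R_n(P)/\log n=C_a(P).
\]
For every $P$ in which all arms are essential, $R_n(P)\to0$.
\end{theorem}

Let $D$ be the $S\times S$ block of $\Delta$, and let $B$ be the Moore--Penrose inverse of $DH$, with $H$ the centring matrix on $S$.

\begin{theorem}
\label{thm:clt}
Suppose that $X(P)=\{\upsilon\}$. For $k\in S$, let $\psi_k(\xi)$ be the vector with components $1\{i=k\}h(\xi,P_\upsilon)+\upsilon_kh(P_i,\xi)$, $i\in S$. Under the compensated design, $N_{n,j}=o_P(n^{1/2})$ for $j\notin S$, and
\[
n^{1/2}(N_{n,k}/n-\upsilon_k)_{k\in S}\to N(0,B\Gamma B^\T)\ \text{in distribution},\qquad\Gamma=\sum_{k\in S}\upsilon_k^{-1}\cov_{P_k}\{\psi_k(\xi)\}.
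\]
This is the limiting covariance of the maximal vector of the net benefits estimated from fixed samples of about $n\upsilon_k$ patients on the arms $k\in S$.
\end{theorem}

The allocation is therefore no more variable than the estimate of its target. This is the property established for efficient designs with interior targets by Hu, Zhang and He (2009), and the covariance is that of Mukherjee (2026) evaluated at the maximal allocation.

The end $a=1$ of the frontier has a closed form.

\begin{proposition}
\label{prop:form}
For every $P$, $\max(C_0,aC_1)\leq C_a\leq(1-a)C_0+aC_1$. If $X(P)=\{\upsilon\}$ and Condition~\ref{cond:improve} holds, then
\begin{equation}
\label{eq:LR}
C_1(P)=\sum_{j\notin S}\frac{h(P_\upsilon,P_j)}{\mathcal K_j},\qquad\mathcal K_j=\inf\{\KL(P_j,\mu):\ \mu\text{ a law with }h(\mu,P_\upsilon)\geq0\}.
\end{equation}
If in addition exactly one arm is inessential, then $C_a(P)=C_1(P)$ for every $a$.
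\end{proposition}

\begin{remark}[relation to the Lai--Robbins bound]
Formula \eqref{eq:LR} is the constant of Burnetas and Katehakis (1996) for the numerical response $h(\xi,P_\upsilon)$, a patient's net win rate against the maximal mixture. With ordinal responses and a winning arm it is, after rescaling the net benefit, the upper bound of Xu et al.\ (2019). For binary responses with success probabilities below one, any arm raised above the best displaces it, so every $C_a$ equals the constant of Lai and Robbins (1985). Program \eqref{eq:C} is of the type introduced by Graves and Lai (1997). Its particular features are the two levels of constraint and the free coordinates on the essential arms.
\end{remark}

\subsection{Example: three arms and a near tie}

Let responses lie in $\{1,\ldots,5\}$, with $h(\xi,\xi')=\sign(\xi-\xi')$, and let $0<\gamma<1$. Arm 1 always gives 3. Arm 2 gives 2 with probability $3/4$ and otherwise 5. Arm 3 gives 1 with probability $(1+\gamma)/2$ and otherwise 4. Then
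\[
\Delta_{12}=1/2,\qquad\Delta_{23}=(1+3\gamma)/4,\qquad\Delta_{13}=\gamma.
\]
Thus $S=\{1\}$, and Condition~\ref{cond:improve} holds with $G$ concentrated at 5. The uniform law on $\{1,4\}$ ties with arm 1, and bounding the divergence by the chi-squared distance gives $\mathcal K_3\leq\gamma^2$. Hence $C_1\geq1/\gamma$.

Suppose that $\Delta_{12}(Q)>0$ and $\Delta_{23}(Q)>0$. A mixture of arms 2 and 3 is beaten by arm 2 if it uses arm 3, and by arm 1 otherwise, so arm 1 is essential for $Q$. Every $Q\in\cQ_1(P)$ therefore has $\Delta_{12}(Q)\leq0$ or $\Delta_{23}(Q)\leq0$. In either case, a comparison won with probability at least $5/8$ under $P$ is won with probability at most $1/2$ under $Q$. Pinsker's inequality for the product laws gives $\KL(P_2,Q_2)+\KL(P_3,Q_3)\geq1/32$. So $v=(0,32,32)^\T$ is $0$-feasible, and
\[
C_0\leq16+32\gamma,\qquad C_1\geq1/\gamma.
\]
By Proposition~\ref{prop:form}, $C_a/C_1\to a$ as $\gamma\to0$.

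The near tie between arms 1 and 3 need not be resolved at level $1/n$. If arm 3 were slightly ahead, the arms would form a cycle and arm 1 would still be essential. Eliminating an arm through a third arm also occurs in Komiyama et al.\ (2015), whose model excludes configurations with no winning arm. Here they are included, and Theorem~\ref{thm:upper} shows that on each three-arm cycle the regret of the same design tends to zero.

\subsection{Type I error and local power}

\begin{proposition}
\label{prop:power}
Let $P^{(n)}$ be any sequence of configurations with $\|\Delta(P^{(n)})\|=O(n^{-1/2})$, and let $K$ divide $n$. Under the compensated design, $N_{n,k}=n/K$ for every $k$ with probability tending to one. Consequently, for any test based on the $K$ samples of responses, the rejection probabilities under this design and under equal allocation differ by $o(1)$.
\end{proposition}

This covers the null hypothesis $\Delta=0$, whether or not the response laws are equal, and local alternatives to it. The mechanism is thresholding, as in Hodges' estimator: net benefits that cannot be distinguished from zero are treated as zero.

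\section{Discussion}
\label{sec:discussion}

Theorems~\ref{thm:lower} and \ref{thm:upper} give the first-order cost to patients of learning from prioritized endpoints, and show what it pays for. The amount $C_0\log n$ is needed to confirm that the arms being used deserve their place. The further amount $(C_a-C_0)\log n$ buys protection against leaving out an arm that also deserves one. The saving at small $a$ arises because regret averages over repetitions of the trial. An investigator who wants the second error to be as rare as the first should take $a=1$.

The results have several limitations. The regret limits hold for each fixed configuration and are not uniform. The tuning sequences vary extremely slowly and serve the proof, and neither finite-sample performance nor efficient computation of \eqref{eq:emp} is claimed. Inessential arms receive few patients, so their effects are estimated imprecisely. The exact constant has not been found when Condition~\ref{cond:improve} fails. Nor has it been found when several arms are essential and a design may abandon one with non-vanishing probability. Delayed responses, an unknown sample size, and scoring rules that use estimated survival curves lie outside the framework.

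\appendix
\section*{Appendix}
\subsection*{Proofs}

Except in the proof of Proposition~\ref{prop:power}, $P$ is fixed, $n$ is large enough, and constants may depend on $P$, $K$ and $h$. A probability is \emph{rare} if it is $O(\ell^{-\beta})$ for every $\beta$, and \emph{negligible} if it is $O(n^{-\beta})$ for every $\beta$. Three standard inequalities are used.

\begin{itemize}
\item[(a)] An estimate of $\Delta_{jk}$ from at least $s$ patients on each arm errs by more than $t$ with probability at most $2\exp(-st^2/2)$. The same bound holds for a cell frequency (Hoeffding, 1963).
\item[(b)] The empirical law of $s$ independent draws from a law $q$ on a finite set falls in a closed convex set $\mathcal C$ with probability at most $\exp\{-s\min_{p\in\mathcal C}\KL(p,q)\}$ (Csisz\'ar, 1984).
\item[(c)] For any design and any event $\mathcal E$ determined by the trial,
\[
\sum_jE_P(N_{n,j})\KL(P_j,Q_j)\geq\pr_P(\mathcal E)\log\{1/\pr_Q(\mathcal E)\}-\log2
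\]
(Garivier et al., 2019).
\end{itemize}

\medskip\noindent\textit{A1. Proof of Theorem~\ref{thm:lower}}\par\smallskip

Assume that the lower limit is finite, and pass to a subsequence attaining it. By \eqref{eq:gap}, along a further subsequence $E_P(N_{n,j})/\ell\to\bar v_j<\infty$ for each $j\notin S$. Consider configurations $Q$ for which every $\KL(P_j,Q_j)$ is finite.

If $Q\in\cQ_1(P)$, take $k\in S\setminus S(Q)$ and let $\mathcal E$ be the event that $k$ is not abandoned. By Condition~\ref{cond:keep}, $\pr_P(\mathcal E)\to1$. By Condition~\ref{cond:good}, \eqref{eq:gap} at $Q$ and Markov's inequality, $\pr_Q(\mathcal E)=o(n^{\beta-1})$ for every $\beta>0$. So (c) gives $I(\bar v,Q)\geq1$.

If $Q\in\cQ_2(P)$, take $j\in S(Q)\setminus S$ and let $\mathcal E$ be the event that $j$ is abandoned. Markov's inequality gives $\pr_P(\mathcal E)\to1$, and Condition~\ref{cond:keep} gives $\pr_Q(\mathcal E)=o(n^{\beta-a})$. So $I(\bar v,Q)\geq a$.

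For $\eta>0$, put $v_j=\bar v_j+\eta$ for $j\notin S$ and $v_k=E_P(N_{n,k})/\ell$ for $k\in S$. This vector is $a$-feasible, since $I(v,Q)=\infty$ if one of the divergences is infinite. Thus $C_a(P)\leq R_n(P)/\ell+K\eta+o(1)$, which proves the bound. When $a=0$, Condition~\ref{cond:keep} is needed only for $\pr_P(\mathcal E)\to1$ in the first case. If $|S|=1$, this already follows from \eqref{eq:gap} and Condition~\ref{cond:good}.\qed

\medskip\noindent\textit{A2. From approximate to exact alternatives}\par\smallskip

The essential set is a discontinuous function of the configuration, so a configuration that nearly belongs to $\cQ_1(P)$ need not belong to it. The first lemma shows that it can be moved there at little cost in divergence.

\begin{lemma}
\label{lem:repair}
Assume Condition~\ref{cond:improve} and put $\varrho=\min_{k\in S}h(G,P_k)$. Let $Q$ agree with $P$ on $S$, let $e,d>0$, and let $x$ be a probability vector with $\Delta(Q)x\leq e\one$ and $x(S^c)\geq d$. Put $t=2e/(\varrho d)$ and $s=3t/d$.
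\begin{itemize}
\item[(i)] Some $Q'\in\cQ_2(P)$ has $\KL(P_j,Q'_j)\leq\KL(P_j,Q_j)+t$ for all $j$.
\item[(ii)] If also $\{\Delta(Q)x\}_k\leq-d$ for some $k\in S$, then some $Q''\in\cQ_1(P)$ has $\KL(P_j,Q''_j)\leq\KL(P_j,Q_j)+t+s$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplying each arm's law by a positive constant only rescales the coordinates of maximal vectors. It changes neither the essential set nor \eqref{eq:ess}, so the measures below may be normalized at the end.

Put $Q'_j=Q_j+tG$ for $j\notin S$, leaving the other arms unchanged. Let $z$ be any maximal vector for $Q'$. Since $h(G,G)=0$,
\[
0\geq h(Q'_x,Q'_z)=-z^\T\Delta(Q)x+t\,x(S^c)\,h(G,Q_z)+t\,z(S^c)\,h(Q_x,G).
\]
Here $h(G,Q_z)\geq\varrho-2z(S^c)$ and $td\varrho=2e$. Therefore
\begin{equation}
\label{eq:repair}
3t\,z(S^c)\geq2e-z^\T\Delta(Q)x.
\end{equation}
The right-hand side is at least $e$. So $z(S^c)>0$, and the normalization of $Q'$ lies in $\cQ_2(P)$.

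In case (ii) the right-hand side of \eqref{eq:repair} is at least $e+dz_k$, so
\begin{equation}
\label{eq:ratio}
z_k<s\,z(S^c)\quad\text{for every maximal vector $z$ of }Q'.
\end{equation}
Put $Q''_j=Q'_j+sP_k$ for $j\notin S$, again leaving the other arms unchanged. Let $w$ be maximal for $Q''$, and suppose that $k$ is essential for $Q''$. By \eqref{eq:ess}, $h(P_k,Q''_w)=0$, and hence $h(Q'_i,Q''_w)=h(Q''_i,Q''_w)\leq0$ for every $i$. But $Q''_w=Q'_z$, where $z$ is obtained from $w$ by adding $s\,w(S^c)$ to its $k$th coordinate. A positive multiple of $z$ is then maximal for $Q'$, while $z_k\geq s\,z(S^c)$. This contradicts \eqref{eq:ratio}, so the normalization of $Q''$ lies in $\cQ_1(P)$.

The normalized laws dominate $Q_j/(1+t)$ and $Q_j/(1+t+s)$ respectively, which gives the divergence bounds.
\end{proof}

Call $\Pi$ \emph{fine} if, for every $l$ and $j$, each open interval of the $l$th division has probability at most $\varepsilon$ under the law of $f_l(\xi)$ with $\xi\sim P_j$.

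\begin{lemma}
\label{lem:lift}
Suppose that $\Pi$ is fine and $\|\hat p_j-P_j^\Pi\|_1\leq\varepsilon$ for all $j$. Let $Q$ satisfy $d_k(Q)\leq1/\ell$ for $k\in S$. Then there is a configuration $\tilde Q$ agreeing with $P$ on $S$ such that, uniformly in $Q$ and the data,
\[
\max_{i,j}|\Delta_{ij}(\tilde Q)-\Delta_{ij}(Q)|=O(\delta^3),\qquad\KL(P_j,\tilde Q_j)\leq d_j(Q)+O(\delta)\quad(j\notin S).
\]
\end{lemma}

\begin{proof}
By bilinearity and antisymmetry, the first assertion follows once it is shown that $\sup_{\xi'}|h(\tilde Q_j,\xi')-h(Q_j,\xi')|=O(\delta^3)$ for each $j$. Fix $\xi'$ and call a cell \emph{cut} if $h(\cdot,\xi')$ is not constant on it. By \eqref{eq:kernel}, on a cut cell some $f_l$ takes its values in the open interval that contains $g_l(\xi')$. The cut cells therefore have total $P_j$-probability at most $L\varepsilon$.

For $k\in S$, Pinsker's inequality gives $\|Q_k^\Pi-P_k^\Pi\|_1\leq3\varepsilon+(2/\ell)^{1/2}\leq4\varepsilon$. Treating cut and uncut cells separately gives $|h(P_k,\xi')-h(Q_k,\xi')|\leq(8+2L)\varepsilon$.

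For $j\notin S$ and a cell $c$, write $\pi_c=P_j(c)$ and $q_c=Q_j(c)$. Let $\mu_c$ be the point of $[\varepsilon\pi_c,\pi_c/\delta]$ nearest to $q_c$. Omitting terms of zero weight, put
\[
\nu=\sum_c\{\mu_cP_j(\cdot\mid c)+(q_c-\mu_c)^+Q_j(\cdot\mid c)\}.
\]
Then $q_c\leq\nu(c)\leq q_c+\varepsilon\pi_c$, so the mass of $\nu$ lies in $[1,1+\varepsilon]$. Let $\tilde Q_j$ be its normalization. An uncut cell contributes at most $\varepsilon\pi_c$ to $|h(\nu,\xi')-h(Q_j,\xi')|$, and a cut cell contributes at most $2\mu_c\leq2\pi_c/\delta$. Hence $|h(\tilde Q_j,\xi')-h(Q_j,\xi')|\leq2\varepsilon+2L\varepsilon/\delta=O(\delta^3)$.

For the divergence, put $\phi_c=\log(\pi_c/\mu_c)$ if $\pi_c>0$, and $\phi_c=\log\delta$ otherwise. Then $|\phi_c|\leq\log(1/\varepsilon)$ and $q_c\exp(\phi_c)\leq\pi_c+\delta q_c$. Let $p$ attain $d_j(Q)$, so that $\|p-\pi\|_1\leq3\varepsilon$. Jensen's inequality gives
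\[
\sum_cp_c\phi_c\leq\KL(p,q)+\log\sum_cq_c\exp(\phi_c)\leq d_j(Q)+\delta.
\]
Since $\nu\geq\sum_c\mu_cP_j(\cdot\mid c)$,
\[
\KL(P_j,\tilde Q_j)\leq\sum_c\pi_c\phi_c+\varepsilon\leq d_j(Q)+\delta+3\varepsilon\log(1/\varepsilon)+\varepsilon.\qedhere
\]
\end{proof}

\medskip\noindent\textit{A3. Nomination and verification}\par\smallskip

\begin{lemma}
\label{lem:screen}
Stages 1 and 2 have the following properties.
\begin{itemize}
\item[(i)] There is a deterministic rare $p_0$ such that, given the rows of $Z$ outside $S$, a proper subset of $S$ is nominated with probability at most $p_0$.
\item[(ii)] A set $T\not\subseteq S$ is accepted with probability at most $n^{-1}$, and a set $T\not\supseteq S$ with probability at most $n^{-a}$. The probability of falling back to a set $A\neq S$ is negligible.
\item[(iii)] Outside an event of rare probability, $A=S$ and
\begin{equation}
\label{eq:margin}
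\hat x_k\geq\kappa-\varepsilon,\quad|(\Delta\hat x)_k|\leq2\varepsilon\quad(k\in S),\qquad(\Delta\hat x)_j\leq-\kappa+2\varepsilon\quad(j\notin S).
\end{equation}
\item[(iv)] Under Condition~\ref{cond:improve}, for every $\eta>0$, outside an event of rare probability $T=S$ is accepted and $\max_{k\in S}(\Delta\hat v)_k\leq C_a(P)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1 (nomination).} Let $(T,x)$ have margin at least $\delta$, and suppose that the entries of $\hat\Delta$ in $S\times T$ err by at most $\varepsilon$. Then $(\Delta x)_k\leq2\varepsilon$ on $S\cap T$, and $(\Delta x)_k\leq\varepsilon-\delta$ on $S\setminus T$. By \eqref{eq:gap},
\[
\kappa\delta\,|T\setminus S|\leq x^{\circ\T}\Delta x\leq2\varepsilon-\kappa\delta\,|S\setminus T|.
\]
Since $\varepsilon=o(\delta)$, this forces $T=S$. A proper subset of $S$ can thus be nominated only if some entry in $S\times S$ errs by more than $\varepsilon$. That event involves only the rows in $S$, and its probability is rare by (a). This proves (i).

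If all entries err by at most $\varepsilon$, the pair $(S,x^\circ)$ has margin at least $\kappa-\varepsilon$. The nominated pair then has $T=S$ and satisfies \eqref{eq:margin}. By (a), this accuracy fails with rare probability for the pilot and with negligible probability for the fall-back estimate. This proves (iii) and the last part of (ii).

\emph{Step 2 (validity).} Take $n$ so large that $\delta\leq\kappa$. The vector $x^\circ$ shows that $P\in\cQ_{1,n}$ if $T\not\subseteq S$, and that $P\in\cQ_{2,n}$ if $T\not\supseteq S$. Given the first $r+m$ columns, (b) bounds the probability of acceptance by
\[
\exp\Big\{-\ell^2\sum_{k\in T}d_k(P)-\ell\sum_{j\notin T}\hat v_jd_j(P)\Big\}.
\]
By \eqref{eq:emp}, this is at most $n^{-1}$ and $n^{-a}$ in the two cases. This completes (ii).

\emph{Step 3 (a typical pilot).} Represent $f_l(\xi)$, $\xi\sim P_j$, as the quantile transform of a uniform variable. An interval of probability above $\varepsilon$ has a preimage containing one of the intervals $(i\varepsilon/2,(i+1)\varepsilon/2)\subseteq(0,1)$. Hence $\Pi$ fails to be fine with probability at most $KL(2/\varepsilon)\exp(-r\varepsilon/2)$. This is rare because $r\varepsilon\geq(\log\ell)^2$.

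The partition has at most $(2Kr+1)^L$ cells, which is bounded by a power of $\log\ell$. By (a), applied cell by cell, the frequencies of $m$ or more further responses are within $\varepsilon$ of $P_j^\Pi$ in $\|\cdot\|_1$, except with rare probability.

Let $\mathcal T$ be the event that $\Pi$ is fine and that all $\hat p_j$ and all entries of $\hat\Delta$ err by at most $\varepsilon$. Its complement has rare probability, and $T=S$ on $\mathcal T$. If $\mathcal T$ occurs and some candidate satisfies \eqref{eq:emp}, acceptance fails with rare conditional probability.

\emph{Step 4 (optimality).} Fix an $a$-feasible $v$ and $\theta>0$; if every arm is essential, take $v=0$. Subtracting a multiple of $x^\circ$ changes neither feasibility nor the objective in \eqref{eq:C}, so assume $\one^\T v=0$. On $\mathcal T$ there is a candidate $w=(1+\theta)v+O(1/\ell)$ with $w_j\geq(1+\theta)v_j$ for $j\notin S$. It will be shown that $w$ satisfies \eqref{eq:emp}.

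Suppose that the constraint fails at some $Q\in\cQ_{i,n}$. Write $a_1=1$ and $a_2=a$; failure requires $a_i>0$. Then
\[
d_k(Q)\leq1/\ell\quad(k\in S),\qquad\sum_{j\notin S}v_jd_j(Q)\leq a_i/(1+\theta).
\]
Take $\tilde Q$ from Lemma~\ref{lem:lift}, and let $x\in X(Q)$ be the vector in the definition of $\cQ_{i,n}$. With $e$ a sufficiently large constant multiple of $\delta^3$, one has $\Delta(\tilde Q)x\leq e\one$. Put $d=\kappa\delta/2$.

If $i=2$, then $x(S^c)\geq\delta\geq d$. If $i=1$, then $\{\Delta(\tilde Q)x\}_k\leq e-\delta\leq-d$ for some $k\in S$. In that case, because $P_{x^\circ}$ ties with every arm in $S$,
\[
-x(S^c)\leq x^{\circ\T}\Delta(\tilde Q)x\leq e-\kappa\delta,
\]
so again $x(S^c)\geq d$. If $S^c$ is empty, this is already a contradiction.

Otherwise Lemma~\ref{lem:repair} applies, with $t+s=O(\delta)$. It yields $Q^*\in\cQ_i(P)$ with $\KL(P_j,Q^*_j)\leq d_j(Q)+O(\delta)$ for $j\notin S$. Therefore
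\[
a_i\leq I(v,Q^*)\leq a_i/(1+\theta)+O(\delta).
\]
This is impossible beyond a value of $n$ that depends on neither $Q$ nor the data.

So $w$ satisfies \eqref{eq:emp} on $\mathcal T$. For any candidate, replacing $\hat\Delta$ by $\Delta$ changes the objective by at most $K\varepsilon/\delta$. Hence, uniformly on $\mathcal T$,
\[
\max_{k\in S}(\Delta\hat v)_k\leq(1+\theta)\max_{k\in S}(\Delta v)_k+o(1).
\]
Taking $v$ nearly optimal and $\theta$ small proves (iv).
\end{proof}

\medskip\noindent\textit{A4. Refinement and compensation}\par\smallskip

Let $\mathcal F$ be generated by the whole array $Z$ and the fall-back responses.

\begin{lemma}
\label{lem:refine}
The following statements hold conditionally on $\mathcal F$, uniformly in its outcome.
\begin{itemize}
\item[(i)] Always $\one^\T x^i=\one^\T y=1$, $\|x^i\|+\|y\|=O(\delta^{-4})$, and $x^0_k\geq\delta$ for $k\in A$. Except with negligible probability, $\|x^i-x^0\|=O(\delta^{-4}n^{-1/3})$.
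\item[(ii)] If $A=S$, then $E(Dx^i\mid\mathcal F)=O(n^{-4/3})$ for $i=3,4$. Except with negligible probability, $\hat B=B+O(n^{-1/3})$ and $\|Dx^0\|\leq2n^{-1/3}$.
\item[(iii)] If $A=S$ and \eqref{eq:margin} holds, then $\|x^0-\hat x\|=O(\varepsilon)$ except with negligible probability.
\end{itemize}
\end{lemma}

\begin{proof}
One has $\|\hat B\|\leq1/\delta$ and $\|\hat\Delta_i\|\leq K$. Also $\one^\T\hat B=0$, since the range of $\hat B$ lies in the row space of $\hat\Delta_0H$. Induction on $|A|$ gives $\one^\T V=0$. This proves the first sentence of (i), and the same argument applies to the plans of replicates.

By (a), all five estimates are within $n^{-1/3}$ of the $A\times A$ block of $\Delta$ in operator norm, except with negligible probability. If $\mathcal X$ is empty, then $x^i=x^0$. Otherwise, on this event, $\|\hat\Delta_ix^0\|\leq3n^{-1/3}$. The rest of (i) follows from
\[
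x^i-x^0=(I-\hat B\hat\Delta_i)(x^{i-1}-x^0)-\hat B\hat\Delta_ix^0.
\]

Now let $A=S$ and $\|\hat\Delta_0-D\|\leq n^{-1/3}$. Then $x^\circ\in\mathcal X$, so $\mathcal X$ is not empty and $\|Dx^0\|\leq2n^{-1/3}$. Singular values move by at most $n^{-1/3}$, so the truncated matrix has the rank of $DH$ and is within $2n^{-1/3}$ of it. The Moore--Penrose inverse is locally Lipschitz on matrices of fixed rank (Wedin, 1973), so $\hat B=B+O(n^{-1/3})$.

Since $Dx^\circ=0$, one has $Dw=D\{w-(\one^\T w)x^\circ\}$ for every $w$. Thus $D$ and $DH$ have the same range, and $DB=DHB$ is the orthogonal projection onto it. It follows that $I-D\hat B$ maps this range into itself with norm $O(n^{-1/3})$. Given $\mathcal F$ and $\hat\Delta_0$, the estimates $\hat\Delta_1,\ldots,\hat\Delta_4$ are independent and unbiased. Hence \eqref{eq:newton} gives
\[
E(Dx^i\mid\mathcal F,\hat\Delta_0)=(I-D\hat B)^iDx^0=O\{n^{-(i+1)/3}\}.
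\]
The excluded values of $\hat\Delta_0$ contribute negligibly, by (i). This proves (ii).

For (iii), the vector $\hat x-BD\hat x$ sums to one, is annihilated by $D$, and is within $O(\varepsilon)$ of $\hat x$. It therefore belongs to $\mathcal X$, and $x^0$ is at least as close to $\hat x$.
\end{proof}

Let $\Delta_S$ denote the rows of $\Delta$ indexed by $S$. The next lemma shows that the trials which retain too few arms cancel from the regret, although their probability may be far larger than $1/n$.

\begin{lemma}
\label{lem:comp}
One has $nE(\Delta_Sy)=O(\delta^{-4})$. If every arm is essential, then $nE(\Delta_Sy)\to0$.
\end{lemma}

\begin{proof}
Let $\omega$ denote the rows of $Z$ outside $S$, and let $\mathcal E$ be the event that a proper subset of $S$ is accepted. Put
\[
p=\pr(\mathcal E\mid\omega),\qquad g=E(y1_{\mathcal E}\mid\omega),\qquad q=1-p-\pr(A=S\mid\omega).
\]
By Lemma~\ref{lem:screen}(i), $p\leq p_0$ for every $\omega$. The quantity $q$ is the conditional probability of accepting some $T\not\subseteq S$ or falling back to some $A\neq S$. By Lemma~\ref{lem:screen}(ii), $E(q)\leq2/n$, and $E(q)$ is negligible if every arm is essential.

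Condition on $\mathcal F$ and $x^3$, on the event $A=S$. The replicates are then independent, and each has the conditional law of $Z$ given $\omega$. Each is therefore short with probability $p$. Changing the size of the main batch does not change the mean of a plan, because $\hat\Delta_4$ is unbiased, enters $x^4$ linearly and does not enter $V$. So the plan of a replicate, multiplied by the indicator that it is short, has mean $g$.

Let $V^*$ be \eqref{eq:V} computed with neither the limit of $2M$ draws nor the bound on the norm. Let $J$ be the number of short replicates that precede the $M$th one that is not short. Since $E(J)=Mp/(1-p)$,
\[
E(V^*\mid\mathcal F,x^3)=(px^3-g)/(1-p).
\]
Also $\|V^*\|=O(\delta^{-4}J/M)$, so $V=V^*$ unless $J>\ell$. The negative binomial law of $J$ satisfies
\[
\pr(J=j)\leq\binom{M+j-1}{j}p^j\leq(Mp_0)^j.
\]
Since $Mp_0\to0$, the expectation of $J1\{J>\ell\}$ is negligible, and hence so is that of $\|V-V^*\|$. By Lemma~\ref{lem:refine}(ii), on $A=S$,
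\[
E(\Delta_Sy\mid\mathcal F)=-\Delta_Sg/(1-p)+O(n^{-4/3}).
\]
Adding the contributions of $\mathcal E$, of $\{A=S\}$ and of the remaining event gives
\[
E(\Delta_Sy\mid\omega)=\Delta_Sg-\frac{1-p-q}{1-p}\,\Delta_Sg+O(n^{-4/3})+O(q\delta^{-4})=O(n^{-4/3}+q\delta^{-4}).
\]
Averaging over $\omega$ completes the proof.
\end{proof}

\medskip\noindent\textit{A5. Proof of Theorem~\ref{thm:upper}}\par\smallskip

\emph{Step 1 (completion is possible).} Always $\|u\|=O(\ell^2)$ and $\|\hat v\|=O(1/\delta)$, so $N^*=ny+O(\ell^3)$. By Lemma~\ref{lem:refine}(i) and $\|V\|\leq\delta^3$, one has $\|N^*/n-x^0\|\leq2\delta^3$ except with negligible probability. Before Stage 5, an arm $k\in A$ has received at most
\[
(1-\delta)nx^0_k+n^{4/5}\leq nx^0_k-\delta^2n+n^{4/5}
\]
patients. The rounded counts can therefore be reached except with negligible probability. Since the rounding is unbiased, $E(N_n)=E(N^*)+o(1)$.

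\emph{Step 2 (abandonment).} Each arm in $A$ receives at least $\lfloor(1-\delta)\delta n\rfloor\geq n/\ell$ patients. By Lemma~\ref{lem:screen}(ii) and (iii), $\pr(S\not\subseteq A)$ is $O(n^{-a})$ and tends to zero. So Condition~\ref{cond:keep} holds.

\emph{Step 3 (comparison with inessential arms).} By Step 1 and Lemmas~\ref{lem:screen}(iii) and \ref{lem:refine}(iii), $N_n/n-\hat x\to0$ in probability, and \eqref{eq:margin} holds with probability tending to one. Hence $\max_k(\Delta N_n/n)_k\to0$ in probability. By compactness, the distance from $N_n/n$ to $X(P)$ also tends to zero in probability. Since $N_n/n$ is bounded, $\{\Delta E(N_n)\}_j\leq n\{-\kappa+o(1)\}$ for $j\notin S$. As $R_n\geq0$, the maximum defining the regret is eventually attained in $S$.

\emph{Step 4 (comparison with essential arms).} For $k\in S$, \eqref{eq:target} and Step 1 give
\begin{equation}
\label{eq:final}
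\{\Delta E(N_n)\}_k=nE\{(\Delta y)_k\}+\ell E\{(\Delta\hat v)_k\}+O\{\delta^{-4}E(\|u\|)\}+o(1).
\end{equation}
By Lemma~\ref{lem:comp}, this is $O(\ell^3)$ for every $P$. So Condition~\ref{cond:good} holds.

Assume Condition~\ref{cond:improve} and fix $\eta>0$. Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:screen}(iv) holds and that none of the replicates of $Z$ nominates a proper subset of $S$. There are at most $2M$ of these replicates and $2Mp_0$ is rare, so $\pr(\mathcal G^c)$ is rare.

On $\mathcal G$, Stage 4 reads no new entries outside $S$, so $u_j=r+2m=O(\ell^{1/2})$ for $j\notin S$. The event $\mathcal G^c$ contributes $o(1)$ to the second and third terms of \eqref{eq:final}, because their integrands are $O(\ell^3)$. Hence
\[
R_n(P)\leq\{C_a(P)+\eta\}\ell+O(\delta^{-4}\ell^{1/2}).
\]
Since $\eta$ is arbitrary, this and Theorem~\ref{thm:lower} give the stated limit.

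Finally, suppose that every arm is essential. Then $\hat v=u=0$ whenever $A=S$, and $\pr(A\neq S)$ is rare. By Lemma~\ref{lem:comp}, every term of \eqref{eq:final} tends to zero.\qed

\medskip\noindent\textit{A6. Proof of Theorem~\ref{thm:clt}}\par\smallskip

Here $x^\circ=\upsilon$. With probability tending to one, $A=S$, $V=0$ and $N_n=nx^4+O(\ell^3)$. This gives the assertion for $j\notin S$. From now on vectors are restricted to $S$.

If $Dw=0$ and $\one^\T w=0$, then $\upsilon+tw$ is maximal for small $|t|$, so $w=0$. Thus $\upsilon$ spans the kernel of $D$, and $BDw=w$ whenever $\one^\T w=0$. By Lemma~\ref{lem:refine}(ii), $x^0-\upsilon=BDx^0=O_P(n^{-1/3})$. Now
\[
x^i-\upsilon=(I-\hat B\hat\Delta_i)(x^{i-1}-\upsilon)-\hat B(\hat\Delta_i-D)\upsilon,
\]
and $I-\hat B\hat\Delta_i$ has norm $O_P(n^{-1/3})$ on vectors that sum to zero. Therefore $x^3-\upsilon=O_P(n^{-1/3})$, and
\[
x^4-\upsilon=-B(\hat\Delta_4-D)\upsilon+O_P(n^{-2/3}).
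\]
The sizes $n_k$ of the main batch are fixed before its responses are drawn, and $n_k/n\to\upsilon_k$ in probability. The ordinary two-sample projection (van der Vaart, 1998, Ch.~12) thus applies conditionally on these sizes. It gives
\[
(\hat\Delta_4-D)\upsilon=\sum_{k\in S}n_k^{-1}\sum_{i=1}^{n_k}\big[\psi_k(\xi_{i,k})-E\{\psi_k(\xi_{i,k})\}\big]+o_P(n^{-1/2}),
\]
where the $\xi_{i,k}$ are the responses in the main batch. The central limit theorem yields the stated limit.

For the last assertion, an antisymmetric matrix has even rank, so $|S|$ is odd. Every antisymmetric $D+W$ near $D$ is then singular and has a one-dimensional kernel. Its normalized null vector is positive, is its unique maximal vector, and is smooth in $W$. Differentiating the equation for the null vector shows that it equals $\upsilon-BW\upsilon+O(\|W\|^2)$. The maximal vector of the estimated matrix therefore has the same linear expansion as $x^4$.\qed

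\medskip\noindent\textit{A7. Proofs of Propositions~\ref{prop:form} and \ref{prop:power}}\par\smallskip

\begin{proof}[Proof of Proposition~\ref{prop:form}]
The objective in \eqref{eq:C} is convex and positively homogeneous. An $a$-feasible $v$ is $0$-feasible, and for $a>0$ the vector $v/a$ is $1$-feasible. If $v^0$ is $0$-feasible and $v^1$ is $1$-feasible, then $(1-a)v^0+av^1$ is $a$-feasible. These facts give the inequalities.

Now let $X(P)=\{\upsilon\}$. The kernel of $D$ is spanned by $\upsilon$, as shown in A6, so by antisymmetry its range is $\upsilon^\perp$. The coordinates of $v$ in $S$ can therefore be chosen to make $(\Delta v)_k$ constant over $k\in S$. By \eqref{eq:gap}, the least value of the objective over those coordinates is $\sum_{j\notin S}\gamma_jv_j$.

By \eqref{eq:alt}, $v$ is $1$-feasible if $v_j\mathcal K_j\geq1$ for all $j\notin S$. Conversely, let $Q$ differ from $P$ only in one arm $j\notin S$, with $h(Q_j,P_\upsilon)>0$. A maximal vector $x$ of $Q$ supported in $S$ would satisfy $Dx\leq0$ and $\upsilon^\T Dx=0$, hence $Dx=0$ and $x=\upsilon$. But arm $j$ beats $P_\upsilon$. So no maximal vector of $Q$ is supported in $S$, and $Q\in\cQ_2(P)$.

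Because $h(G,P_\upsilon)>0$, mixing with $G$ shows that $\mathcal K_j$ is finite and is unchanged when its constraint is made strict. Thus $1$-feasibility forces $v_j\mathcal K_j\geq1$, and \eqref{eq:LR} follows.

If $j$ is the only inessential arm, every $x\in X(Q)$ has $x_j>0$, so $\upsilon^\T\Delta(Q)x=-x_jh(Q_j,P_\upsilon)<0$. By \eqref{eq:ess}, $Q\in\cQ_1(P)$. Hence $0$-feasibility already forces $v_j\mathcal K_j\geq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Inequality (a) is uniform in the configuration. With probability tending to one, all entries of the pilot estimate, of any fall-back estimate, and of the pilot estimates of the at most $2M$ replicates are at most $\varepsilon$ in absolute value. Each of these estimates nominates all the arms with equal weights, this being the only pair of margin $1/K$. Then $A$ contains every arm, $\hat v=0$ and $V=0$.

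With probability tending to one, also $\|\hat\Delta_0\|\leq n^{-1/3}$. Then $x^0=\one/K$ and $\hat B=0$, so $N^*=(n/K)\one$, and this allocation can be reached.

Generate both trials by giving the $i$th patient on arm $k$ the $i$th term of one independent sequence with law $P_k^{(n)}$. On the event just described, the two trials observe the same $K$ samples.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alkhnefr, N., Hu, F. and Zhai, G. (2025). Efficient randomized adaptive designs for multi-arm clinical trials. \emph{Statist. Meth. Med. Res.}

Baldi Antognini, A., Frieri, R. and Zagoraiou, M. (2026). A general theory of nonparametric response-adaptive randomization. arXiv:2611.20965.

Balsubramani, A., Karnin, Z., Schapire, R. E. and Zoghi, M. (2016). Instance-dependent regret bounds for dueling bandits. \emph{Proc. Conf. Learning Theory}.

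Brown, B. M. and Hettmansperger, T. P. (2002). Kruskal--Wallis, multiple comparisons and Efron dice. \emph{Aust. N. Z. J. Statist.} \textbf{44}, 427--38.

Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} \textbf{17}, 122--42.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statist. Med.} \textbf{29}, 3245--57.

Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Prob.} \textbf{12}, 768--93.

Dong, K. and Ma, T. (2023). Asymptotic instance-optimal algorithms for interactive decision making. \emph{Proc. Int. Conf. Learning Representations}.

Dud\'ik, M., Hofmann, K., Schapire, R. E., Slivkins, A. and Zoghi, M. (2015). Contextual dueling bandits. arXiv:1502.06362.

Dutta, B. and Laslier, J.-F. (1999). Comparison functions and choice correspondences. \emph{Soc. Choice Welfare} \textbf{16}, 513--32.

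Fishburn, P. C. (1984). Probabilistic social choice based on simple voting comparisons. \emph{Rev. Econ. Stud.} \textbf{51}, 683--92.

Garivier, A., M\'enard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} \textbf{44}, 377--99.

Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.} \textbf{35}, 715--43.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Am. Statist. Assoc.} \textbf{58}, 13--30.

Hu, F., Rosenberger, W. F. and Zhang, L.-X. (2006). Asymptotically best response-adaptive randomization procedures. \emph{J. Statist. Plan. Infer.} \textbf{136}, 1911--22.

Hu, F., Zhang, L.-X. and He, X. (2009). Efficient randomized-adaptive designs. \emph{Ann. Statist.} \textbf{37}, 2543--60.

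Ito, S., Luo, H., Tsuchiya, T. and Wu, Y. (2025). Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625.

Komiyama, J., Honda, J., Kashima, H. and Nakagawa, H. (2015). Regret lower bound and optimal algorithm in dueling bandit problem. \emph{Proc. Conf. Learning Theory}.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} \textbf{6}, 4--22.

Lattimore, T. and Szepesv\'ari, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{Proc. Int. Conf. Artificial Intelligence and Statistics}.

Mukherjee, A. (2026). Efficient response-adaptive randomization for multi-arm trials with prioritized composite endpoints. arXiv:2608.11953.

Tucker, A. W. (1956). Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}, Ed. H. W. Kuhn and A. W. Tucker, pp.~3--18. Princeton University Press.

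van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT} \textbf{13}, 217--32.

Xu, L., Honda, J. and Sugiyama, M. (2019). Dueling bandits with qualitative feedback. \emph{Proc. AAAI Conf. Artificial Intelligence}. arXiv:1809.05274.

Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.

\endgroup
\end{document}
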